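# One Missing Transition: Short Proofs of Query Lower Bounds for Invariant Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman, Immerman, Sagiv and Shoham studied algorithms that access a propositional transition relation only through Hoare queries. They proved that such an algorithm needs $2^{\Omega(n)}$ queries, in the worst case, to decide whether a system with $n$ variables has a CNF invariant of polynomial length.

We give a one-paragraph argument for this theorem. An $n$-bit counter that runs from $0$ to the bad value $2^n-1$ is unsafe. Deleting any one step of this run yields a system with a monotone invariant of at most $n$ clauses, and each answer on the intact counter rules out at most one deletion. Like the original, the proof allows unlimited computation and queries of any length. In addition, its hard systems have formulas of linear size.

We also give short proofs of the same authors' strengthening for their QBF-based systems, and of their exponential gap between Hoare queries and inductiveness queries on monotone maximal systems, with worst-case counterexamples.

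## 1 Introduction

Safety verifiers such as IC3/PDR [Bradley 2011; Eén et al. 2011] search for an inductive invariant by asking a SAT solver about single steps of a system. Feldman, Immerman, Sagiv and Shoham [2020], henceforth FISS, abstracted this behavior as the *Hoare-query model*. The transition relation $\delta$ is hidden, and the algorithm may ask whether a triple $\{\alpha\}\,\delta\,\{\beta\}$ of its choice is valid.

**The lower bound.** The main theorem of FISS (their Thm. 6.1) says that deciding whether a polynomial-length CNF invariant exists takes $2^{\Omega(n)}$ Hoare queries in the worst case. Their strengthening (Thm. 6.2) holds for every invariant language that contains the monotone CNFs with $n$ clauses, and for a specific class of systems that evaluate $\exists\forall$ Boolean formulas.

Their proof has three stages. It relates the invariants of these systems to the truth of the formula, builds a "maximally satisfiable" run of the algorithm, and extracts two indistinguishable formulas from that run. They then use the lower bound to separate Hoare queries from inductiveness queries (Thm. 7.3).

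**Results.** We show that the hardness is already present in a counter. Our proof of the main theorem uses no quantified formulas and no adaptive adversary: it inspects one run of the algorithm on one fixed input. The paper contains the following.

- A proof of the main theorem, with a bound of $2^n-1$ queries for every language containing the monotone CNFs with $n$ clauses (§4.1).
- A one-pass proof of the strengthening for the original QBF-based class (§4.2).
- Extensions of the bound for counters to randomized algorithms and to interpolation queries of polynomial depth. The bound is also exponential in the size of the system, whereas FISS could obtain a superpolynomial bound in this size only under a conjecture (§4.3).
- A direct proof of the separation theorem, for the original class of monotone maximal systems (§5).

We take definitions from FISS but use none of their results. Section 6 credits the ideas we borrow.

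## 2 Overview

Consider the following program over an $n$-bit number $x$, with a hidden constant $v<2^n-1$.

```
init x = 0
while *
    assume x ≠ v          // this line may be absent
    x := (x + 1) mod 2^n
    assert x ≠ 2^n − 1
```

Without the `assume` line the program is unsafe. With it, $x\le v$ is an inductive invariant, and this comparison has a short monotone CNF. An inference algorithm must therefore find out whether a transition is missing.

One might expect binary search to locate $v$, since one Hoare query can involve exponentially many transitions. But the query only reveals whether *some* transition from $\alpha$ to $\neg\beta$ is present. To rule out an invariant, the algorithm must learn that *all* the transitions on the way to the bad state are present, and one answer certifies at most one of them.

## 3 Background

**Systems and invariants.** A *state* is a valuation of a vocabulary $\Sigma$ of $n$ Boolean variables. A *transition system* $(\mathit{Init},\delta,\mathit{Bad})$ consists of formulas $\mathit{Init},\mathit{Bad}$ over $\Sigma$ and a formula $\delta$ over $\Sigma\uplus\Sigma'$, where primes refer to the post-state. A formula $I$ is an *inductive invariant* if
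$$\mathit{Init}\Rightarrow I,\qquad I\wedge\delta\Rightarrow I',\qquad I\Rightarrow\neg\mathit{Bad}.$$
A system is *unsafe* if a bad state is reachable from an initial state. It then has no inductive invariant.

We write $\mathrm{CNF}_m$ for the CNF formulas with at most $m$ clauses, and $\text{Mon-CNF}_m$ for those among them whose literals are all negative. Tuples of variables are read as binary numbers.

**Inference.** For a set of formulas $\mathcal L$, the *$\mathcal L$-inference* problem is to decide whether a given system has an inductive invariant in $\mathcal L$. *Polynomial-length inference* is the case $\mathcal L=\mathrm{CNF}_{p(n)}$, for a fixed polynomial $p(n)=\Omega(n)$.

**Queries.** An algorithm receives $\Sigma$, $\mathit{Init}$ and $\mathit{Bad}$, and accesses $\delta$ only through an oracle. A transition *violates* $(\alpha,\beta)$ if it starts in $\alpha$ and ends outside $\beta$.

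- A *Hoare query* $\mathcal H(\delta,\alpha,\beta)$ returns *false* if some transition of $\delta$ violates $(\alpha,\beta)$, and *true* otherwise.
- An *inductiveness query* is a formula $\alpha$ with $\mathit{Init}\Rightarrow\alpha$ and $\alpha\Rightarrow\neg\mathit{Bad}$. It returns a transition of $\delta$ that violates $(\alpha,\alpha)$, chosen by the oracle, or *true* if there is none.

Queries are counted in the worst case over the systems and the oracle's choices. Computation and query length are unrestricted in all our lower bounds. Algorithms are deterministic unless stated otherwise.

## 4 The Lower Bound for Hoare Queries

### 4.1 The Main Theorem

**Theorem 4.1.** *Let $1\le m\le n$ and $\mathcal L\supseteq\text{Mon-CNF}_m$. Every Hoare-query algorithm that decides $\mathcal L$-inference for systems with $n$ variables needs at least $2^m-1$ queries. This holds already for the class $\mathcal C_{n,m}$ defined below.*

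Taking $m=\min(n,\lfloor p(n)\rfloor)=\Omega(n)$ shows that polynomial-length inference needs $2^{\Omega(n)}$ queries, which is Thm. 6.1 of FISS. Taking $m=n$ gives $2^n-1$ queries for every $\mathcal L\supseteq\text{Mon-CNF}_n$.

**The class $\mathcal C_{n,m}$.** Let $x=\sum_{i<m}2^ix_i$ be formed from $m$ of the variables. Let $\mathit{Init}$ say that all variables are false, and let $\mathit{Bad}$ be $x=2^m-1$. The class consists of the systems with transition relations
$$\delta=(x'=x+1\bmod 2^m)\qquad\text{and}\qquad \delta_v=\delta\wedge(x\ne v),\quad 0\le v<2^m-1.$$
The system with $\delta$ is unsafe. The system with $\delta_v$ has the inductive invariant $x\le v$, which is short by the following standard fact.

**Lemma 4.2.** *For an $m$-bit number $x$ and a constant $0\le v<2^m$, the condition $x\le v$ can be written in $\text{Mon-CNF}_m$.*

*Proof.* For each bit position $i$ with $v_i=0$, take the clause
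$$\neg x_i\vee\bigvee_{j>i,\ v_j=1}\neg x_j .$$
If this clause is false, then $x\ge 2^i+\sum_{j>i}2^jv_j>v$. Conversely, if $x>v$, then the clause for the highest position at which $x$ and $v$ differ is false. ∎

*Proof of Theorem 4.1.* Run the algorithm on $\delta$. For each query answered *false*, choose one violating transition and mark the value of $x$ in its pre-state. If there are fewer than $2^m-1$ queries, some $v<2^m-1$ is unmarked. Each query of the run then has the same answer on $\delta_v$. An answer *true* persists because $\delta_v$ has no new transitions, and an answer *false* persists because the chosen transition is still there. So the algorithm has the same run, and the same output, on $\delta$ and on $\delta_v$. But the first system is unsafe, while the second has the invariant $x\le v$, which can be written in $\mathcal L$ by Lemma 4.2. ∎

### 4.2 The Strengthening for the QBF-Based Class

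Thm. 6.2 of FISS asserts the bound for one particular class, $\mathcal P_{\Sigma_2^P}$. We now prove this form too.

**Theorem 4.3.** *Let $k\ge1$, $n=2k+3$ and $\mathcal L\supseteq\text{Mon-CNF}_n$. Every Hoare-query algorithm that decides $\mathcal L$-inference for the $n$-variable systems of $\mathcal P_{\Sigma_2^P}$ needs at least $2^k-1=2^{\Omega(n)}$ queries.*

**The class $\mathcal P_{\Sigma_2^P}$.** Let $N=2^k$. The vocabulary $\Sigma_k$ consists of two $k$-bit numbers $y,x$ and three bits $a,b,e$. The formula $\mathit{Init}_k$ says that $b$ is true and all other variables are false, and $\mathit{Bad}_k=e$. There is one system for each Boolean function $\phi(y,x)$, which we view as an $N\times N$ table with rows indexed by $y$. One transition executes the following lines.

```
if ¬φ(y,x):  a := true
if x < N−1:  x := x+1
else:        b := b ∧ a;  a := false;  x := 0;  y := (y+1) mod N
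if y was N−1 in the pre-state:  e := b
```

(The proof is the same if the last line also requires $x=N-1$ in the pre-state.)

*Proof of Theorem 4.3.* Maintain a partial table, initially empty, and answer each query as follows.

- If the system of some completion of the table has a violating transition, answer *false* and record the one entry that this transition reads.
- Otherwise answer *true*.

At all times, every completion of the table agrees with all answers so far. Suppose the algorithm stops after fewer than $N-1$ queries. Then every row has an empty cell, and some row $v<N-1$ is entirely empty.

*Fill the empty cells with false.* Every row now contains a false entry. In the run from $\mathit{Init}_k$, the bit $b$ therefore stays true, and $e$ is set in the last row. This system is unsafe.

*Fill the empty cells with true instead.* Row $v$ is now all true. Consider
$$I=\neg e\wedge(b\to 2y+a\le 2v).$$
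Applying Lemma 4.2 to the $(k+1)$-bit number $2y+a$, and adding $\neg b$ to each clause, puts $I$ in $\text{Mon-CNF}_{k+2}\subseteq\mathcal L$. The formula $I$ holds initially and excludes $\mathit{Bad}_k$. It is also preserved by a step:

- If $b$ is false, then $b$ and $e$ stay false.
- If $b$ is true and $y<v$, then $e$ is unchanged. The step either keeps $y$, or increments $y$ and clears $a$.
- If $b$ is true and $y=v$, then $e$ is unchanged, and $a$ is false and stays false. The step either keeps $y$ or clears $b$.

So this system has an invariant in $\mathcal L$, and the algorithm errs on one of the two completions. ∎

### 4.3 Extensions for Counters

**Short transition relations.** When a number is incremented, bit $i>0$ flips exactly when bit $i-1$ changes from 1 to 0. Hence
$$\delta\equiv(x_0\oplus x_0')\wedge\bigwedge_{0<i<m}\big((x_i\oplus x_i')\leftrightarrow(x_{i-1}\wedge\neg x_{i-1}')\big).$$
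Every system in $\mathcal C_{n,m}$ can thus be written with $O(n)$ occurrences of variables. For $m=\Omega(n)$, the bound of Theorem 4.1 is exponential in this size.

The QBF-based class cannot give such a bound. FISS (Appendix B) show that, with unrestricted computation and query length, polynomially many queries in the size of the system suffice for that class. They conjecture a superpolynomial bound for it when queries are short, which would imply such a bound for general systems. Theorem 4.1 gives the bound for general systems unconditionally, even with long queries. We make no claim about the conjecture itself.

**Total relations.** If every state is required to have a successor, add all self-loops to $\delta$ and to each $\delta_v$. The proof of Theorem 4.1 does not change.

**Randomization and interpolation.** FISS model interpolation [McMillan 2003] by queries $(\alpha,\beta,k_1,k_2)$. The answer is $\bot$ if some path of $k_1+k_2$ steps leads from $\alpha$ to $\neg\beta$. Otherwise the oracle chooses a formula $\rho$ such that all $k_1$-step paths from $\alpha$ end in $\rho$, and all $k_2$-step paths from $\rho$ end in $\beta$.

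**Corollary 4.4.** *Let $1\le m\le n$ and $\mathcal L\supseteq\text{Mon-CNF}_m$. Deciding $\mathcal L$-inference for $\mathcal C_{n,m}$ takes at least*

1. *$(2^m-1)/3$ Hoare queries for a randomized algorithm with error at most $1/3$;*
2. *$(2^m-1)/r$ interpolation queries, if $r\ge1$ and all queries have $k_1+k_2\le r$.*

*Proof.* (1) Suppose the algorithm makes at most $q$ queries. For fixed random choices, the proof of Theorem 4.1 shows that the outputs on $\delta$ and $\delta_v$ differ for at most $q$ values of $v$. For each $v$ they must differ with probability at least $1/3$. Summing over $v$ gives $q\ge(2^m-1)/3$.

(2) Run the algorithm on $\delta$. For each answer $\bot$, choose a witnessing path and mark the at most $r$ values of $x$ in its pre-states. If $v$ is unmarked, all these paths survive in $\delta_v$. Every returned $\rho$ remains legal, because $\delta_v$ has no new paths. So some oracle gives the same answers on $\delta_v$, and a correct algorithm must mark all $2^m-1$ values. ∎

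For polynomial $r$ and $m=\Omega(n)$, part (2) is the bound of Thm. 6.6 of FISS, with counters in place of their class.

## 5 Hoare Queries versus Inductiveness Queries

The counter also gives the separation theorem (Thm. 7.3 of FISS), for their class $\mathcal M_E$ of *monotone maximal systems*.

**Theorem 5.1.** *Consider polynomial-length inference for the systems of $\mathcal M_E$ with $n=2k+3$ variables.*

1. *A Hoare-query algorithm decides it with at most $n^2$ queries, in polynomial time apart from the oracle.*
2. *Let $m=\min(2k,\lfloor p(n)\rfloor-1)$, with $n$ large enough that $m\ge1$. Every inductiveness-query algorithm needs at least $2^m=2^{\Omega(n)}$ queries.*

**The class $\mathcal M_E$.** Keep $\Sigma_k$, $\mathit{Init}_k$ and $\mathit{Bad}_k=e$ from §4.2. For each $\varphi\in\text{Mon-CNF}_{2k+1}$ with $\mathit{Init}_k\Rightarrow\varphi$ and $\varphi\Rightarrow\neg e$, the class contains the system $M_\varphi$ with transition relation $\varphi\to\varphi'$. It also contains the unsafe system $E_k$, whose transition relation is *true*.

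In $M_\varphi$, every model of $\varphi$ is a successor of the initial state, and every non-model has a bad successor. So $\varphi$ is its only inductive invariant, up to equivalence.

### 5.1 Upper Bound for Hoare Queries

*Proof of Theorem 5.1(1).* The relation of $E_k$ also has the form $\varphi\to\varphi'$, with $\varphi$ the empty clause. Thus, in every system of the class, the states with a bad successor are exactly the non-models of $\varphi$. The Hoare query $(\alpha,\neg e)$ therefore tests whether $\alpha\Rightarrow\varphi$.

Identify a state with its set of true variables, and run the following loop.

```
I := true
while I does not imply φ:
    σ := the lexicographically first model of I ∧ ¬φ
    I := I ∧ (⋁_{u ∈ σ} ¬u)
```

Finding $\sigma$ takes $n$ queries: fix the variables one by one, choosing false whenever a model of $I\wedge\neg\varphi$ remains.

Every proper subset of $\sigma$ satisfies the monotone formula $I$ and precedes $\sigma$, so it satisfies $\varphi$. Hence $\sigma$ is a minimal non-model of $\varphi$, and a clause of $\varphi$ that $\sigma$ falsifies must have exactly the variables of $\sigma$. Each iteration thus adds a clause of $\varphi$, which is new because $\sigma$ satisfied $I$. The loop ends with $I\equiv\varphi$ after at most $(2k+1)(n+1)+1\le n^2$ queries.

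No CNF for $\varphi$ has fewer clauses than $I$. Indeed, each minimal non-model needs its own clause, since a clause falsified by two of them is also falsified by their intersection, which is a model. The algorithm therefore answers yes exactly when the initial state satisfies $I$ and $I$ has at most $p(n)$ clauses. ∎

### 5.2 Lower Bound for Inductiveness Queries

*Proof of Theorem 5.1(2).* Let $z$ be the number formed by $m$ of the $2k$ bits of $y$ and $x$. For $0\le j<2^m$, let $s_j$ be the initial state with $z$ changed to $j$. Let $s_{2^m}$ be any bad state. For $0\le v<2^m$, put
$$\varphi_v=\neg e\wedge(z\le v).$$
By Lemma 4.2, $\varphi_v$ is a monotone CNF with at most $m+1\le\min(2k+1,p(n))$ clauses. So $M_{\varphi_v}$ is a yes-instance in $\mathcal M_E$. Since $s_j\models\varphi_v$ exactly when $j\le v$, this system has the transition $(s_j,s_{j+1})$ for every $j\ne v$.

Run the algorithm on $E_k$. Every candidate $\alpha$ holds in $s_0$ and fails in $s_{2^m}$. Let the oracle return $(s_j,s_{j+1})$ for the least $j$ with $s_j\models\alpha$ and $s_{j+1}\not\models\alpha$, and mark $j$.

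If there are fewer than $2^m$ queries, some $v$ is unmarked, and all the answers are legal for $M_{\varphi_v}$ too. The algorithm then gives the same output on this yes-instance and on the unsafe system $E_k$. ∎

## 6 Related Work

***Lower bounds for invariant inference.*** The query models, the theorems reproved here, and the classes $\mathcal P_{\Sigma_2^P}$ and $\mathcal M_E$ are due to FISS. Their inductiveness queries formalize ICE learning [Garg et al. 2014]. Later work gives upper bounds under additional assumptions on the system [Feldman et al. 2021; Feldman and Shoham 2022a]. For accounts of the area, see Feldman [2022] and Feldman and Shoham [2022b]. We know of no earlier proof of these lower bounds other than that of FISS.

Several of our ingredients come from their proof. Their systems enumerate assignments by counting, their invariants use monotone CNFs for comparisons, and they keep one witness for each answer *false*. The change in §4.1 is to make the safe systems *subrelations* of a single unsafe one. Answers *true* are then preserved automatically, which removes the need for a maximally satisfiable run.

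Section 4.2 reorganizes their own adversary, fixing each table entry as soon as it is needed. Section 5.2 uses their observation that a counterexample survives the addition of transitions. It needs neither their covering theorem nor the lower bound for Hoare queries.

***Decision trees with OR queries.*** The marking step is the folklore proof that the AND of $N$ bits needs $N$ queries for ORs of subsets of the bits. Such decision trees were studied by Ben-Asher and Newman [1995]. In the dual setting of AND queries, the relevant measure is monotone block sensitivity [Knop et al. 2021]. Adversaries that account for a positive answer by a single edge also appear in lower bounds for graph connectivity [Assadi et al. 2021]. Our contribution is the embedding of this elementary problem into inference with short monotone invariants.

***Learning monotone formulas.*** The loop in §5.1 is a variant of the learner of Valiant [1984] and Angluin [1988], as is the algorithm PDR-1 of FISS. Choosing the lexicographically first counterexample makes a separate generalization step unnecessary. The description of shortest monotone normal forms goes back to Quine [1953].

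## 7 Conclusion

The exponential lower bound for Hoare-query inference rests on two facts. A counter has exponentially many transitions whose removal creates a short monotone invariant, and one query can certify at most one of them. The same chain of states supplies hard counterexamples for inductiveness queries. In particular, a short transition relation and a short monotone invariant together do not suffice for efficient black-box inference.

## References

- D. Angluin. 1988. Queries and concept learning. *Machine Learning* 2(4).
- S. Assadi, D. Chakrabarty and S. Khanna. 2021. Graph connectivity and single element recovery via linear and OR queries. *ESA*. arXiv:2007.06098.
- Y. Ben-Asher and I. Newman. 1995. Decision trees with AND, OR queries. *Structure in Complexity Theory*.
- A. R. Bradley. 2011. SAT-based model checking without unrolling. *VMCAI*.
- N. Eén, A. Mishchenko and R. Brayton. 2011. Efficient implementation of property directed reachability. *FMCAD*.
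- Y. M. Y. Feldman. 2022. *Towards a Theory of Learning Inductive Invariants*. PhD thesis, Tel Aviv University.
- Y. M. Y. Feldman, N. Immerman, M. Sagiv and S. Shoham. 2020. Complexity and information in invariant inference. *Proc. ACM Program. Lang.* 4(POPL), Article 5. arXiv:1910.12256.
- Y. M. Y. Feldman, M. Sagiv, S. Shoham and J. R. Wilcox. 2021. Learning the boundary of inductive invariants. *Proc. ACM Program. Lang.* 5(POPL), Article 15. arXiv:2008.09909.
- Y. M. Y. Feldman and S. Shoham. 2022a. Invariant inference with provable complexity from the monotone theory. *SAS*. arXiv:2208.07451.
- Y. M. Y. Feldman and S. Shoham. 2022b. SAT-based invariant inference and its relation to concept learning. *Reachability Problems*.
- P. Garg, C. Löding, P. Madhusudan and D. Neider. 2014. ICE: A robust framework for learning invariants. *CAV*.
- A. Knop, S. Lovett, S. McGuire and W. Yuan. 2021. Log-rank and lifting for AND-functions. *STOC*. arXiv:2010.08994.
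- K. L. McMillan. 2003. Interpolation and SAT-based model checking. *CAV*.
- W. V. Quine. 1953. Two theorems about truth functions. *Boletín de la Sociedad Matemática Mexicana* 10.
- L. G. Valiant. 1984. A theory of the learnable. *Communications of the ACM* 27(11).
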